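# What You Miss by Not Training: A Tight Logarithmic Bound for Extending Weak Sources over Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy weak supervision (WS) gives up when its trained end model is replaced by nearest-neighbor extension of source votes, as proposed by Chen et al. (2020). Under their assumption that labels are probabilistically Lipschitz in a pre-trained embedding, the answer on $n$ points is a factor of $\Theta(\log n)$. Every embedding can be converted, before any source is written, into randomized distance scores under which extension comes within $O(\log n)$ of the minimax risk over all learners. This holds for arbitrary source supports and arbitrarily dependent errors, with no assumption on dimension, overlap or expansion. The logarithm affects only label smoothness, while source errors and missing coverage cost a factor arbitrarily close to two. We prove that no choice of distances removes the logarithm, even when tuned using the true labels. We also give a guarantee for conditionally independent sources and a polynomial-time construction with ratio $O(\log^2 n)$.

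## 1 Introduction

In 1967, Cover and Hart showed that copying the label of the nearest example has, asymptotically, at most twice the error of the best classifier [2]. Their argument needs labeled examples near every test point. Weak supervision makes no such promise. Its labels come from heuristics that abstain on whole regions and make systematic mistakes elsewhere, and a deep network is usually trained to fill the gaps.

Chen et al. [1] found that this training can often be skipped. Their method, Epoxy, copies each source's votes to points within some radius in a pre-trained embedding. It runs in under a second and nearly matches trained networks on their benchmarks. Their analysis identifies a tradeoff between accuracy and coverage and gives sufficient conditions for extension to help. It leaves open how far extension can fall behind the best use of the same information.

Can a rule that only copies nearby votes compete with every trained model, on every embedding? With the embedding's own distance, it cannot. Take two long parallel rows of points, with unit spacing and distance two between the rows. Suppose that points at distance one share a label, and that a perfect source votes at the left end of one row and the right end of the other. The labels are then determined. Yet if the rows have different labels, nearest-neighbor extension errs or abstains on about half the points at every radius.

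We keep the extension rule and change the distances. The difficulty is that the new distances must be built before the user decides where the sources will vote. Our results are as follows.

- We characterize the minimax risk of WS under probabilistic Lipschitzness within a factor of two, for each embedding and each collection of supports (Proposition 1).
- We construct distance scores under which extension attains this risk up to $O(\log n)$ (Theorem 1 and Corollary 1). This is our main result.
- We prove a matching lower bound for all rules that copy the first vote in a ranking (Theorem 2).
- We show that averaging the same rule takes advantage of conditional independence when it is present (Theorem 3).

## 2 Preliminaries

**Weak sources.** We work transductively on a dataset $V$ of $n\ge2$ points. The test distribution $\mu$ on $V$ has full support, and may be taken to be uniform. The unobserved labels are $Y:V\to\{\pm1\}$. Source $\lambda_j$, for $j=1,\dots,m$, votes in $\{\pm1\}$ on its support $S_j$ and abstains elsewhere. Let $e_j$ be its number of wrong votes. A *task* is a joint law of the labels and the votes, with the supports fixed. The risk of a prediction $\hat Y$ is $\mathbb E\,\mu\{\hat Y\ne Y\}$.

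**Pre-trained embeddings.** The embedding gives a distance $d$ on $V$. For nonnegative weights $w$ on pairs of distinct points, let $w(A,B)$ be the total weight between disjoint sets $A$ and $B$. Put $w(\partial A)=w(A,V\setminus A)$, and let $w(\partial Y)$ be the weight of the pairs with different labels.

For each pairwise distance $s$, let $w_s$ be the uniform distribution on pairs at distance at most $s$. A *kernel* is a combination $w=\sum_s a_sw_s$ with $a_s\ge0$. Equivalently, it is a nonnegative, nonincreasing function of $d$.

**Definition 1.** A task is *$M$-Lipschitz* if $\mathbb E\,w_s(\partial Y)\le M(s)$ for every $s$. It has *error rates* $\varepsilon$ if $\mathbb E\,e_j\le\varepsilon_j|S_j|$ for every $j$.

The first condition says that a random pair within distance $s$ disagrees with probability at most $M(s)$, which is the label smoothness used in [1]. The second bounds each source's error on its own support.

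**End models.** Let $\mathcal R^*(M,\varepsilon)$ be the smallest worst-case risk over these tasks achieved by any learner. The learner sees the raw inputs, $d$, $\mu$, $M$, $\varepsilon$ and all votes, and has unlimited computation. This covers any label model followed by any trained network. The embedding and the supports are held fixed in $\mathcal R^*$.

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences.

## 3 Extending Sources with a Precomputed Index

Given $w$, $\mu$ and a tolerance $\delta\in(0,1/8]$, we build an *index* with three parts:

- disjoint subsets of $V$, called *cells*;
- a random assignment of each $x\in V$ to a cell $Q(x)$;
- for each cell, a distribution over weight functions $\xi\ge0$ on its points.

Appendix B gives the construction. It uses no labels, votes or supports.

Draw independent weight functions $\xi_1,\dots,\xi_K$ and independent standard exponential variables $E_{j,k,v}$. Define the scores
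$$
D_{j,k}(x,v)=\begin{cases}E_{j,k,v}/\xi_k(v)& v\in Q(x),\ \xi_k(v)>0,\\ \infty&\text{otherwise.}\end{cases}
$$
These take the place of the embedding distance. They need not be symmetric.

> **Algorithm 1: Indexed extension**
>
> **Input:** an index, sources $\lambda_1,\dots,\lambda_m$, radii $r_1,\dots,r_m\ge0$, and a point $x$.
>
> 1. For $k=1,\dots,K$: call the vote of $\lambda_j$ at $v\in S_j$ *in range* if $D_{j,k}(x,v)\le r_j$. If some vote is in range, return the one with the smallest $D_{j,k}(x,v)/r_j$.
> 2. If no round returns, copy the first vote in a fixed order, or guess if there are no votes.

Unlike Epoxy, we apply the rule even to points that already have votes. Points assigned to the same cell get the same answer. Once the index is sampled, relabeling the dataset after an edit to the sources therefore takes time $O(n+K\sum_j|S_j|)$.

## 4 Theoretical Analysis

We first compare Algorithm 1 with arbitrary learners, and then with other nearest-neighbor rules. We end with independent sources and pre-processing time. Proofs are in the Appendix.

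**Comparison to arbitrary end models.** The appropriate measure of missing coverage is
$$
\Gamma(w,r)=\max_{U\subseteq V}\Big[\mu(U)-w(\partial U)-\sum_jr_j|U\cap S_j|\Big].
$$
It is large when some heavy region has a small boundary and few trusted votes, so that its labels could be flipped unnoticed. Define
$$
\Phi(M,\varepsilon)=\min_{a,r\ge0}\Big[\sum_sa_sM(s)+\sum_jr_j\varepsilon_j|S_j|+\Gamma\Big(\sum_sa_sw_s,\ r\Big)\Big].
$$

**Proposition 1.** *For every embedding and all supports, $\tfrac12\Phi(M,\varepsilon)\le\mathcal R^*(M,\varepsilon)\le\Phi(M,\varepsilon)$.*

Increasing $r_j$ raises the accuracy term and lowers the coverage term. The tradeoff observed in [1] thus constrains every learner. The learner behind Proposition 1 solves a new global flow problem for each collection of sources. Our main theorem obtains the same three terms from a fixed index.

**Theorem 1.** *For all nonnegative pair weights $w$, all $\mu$ and all $\delta\in(0,1/8]$, there is an index with the following property. For every labeling $Y$, all sources and all radii, Algorithm 1 satisfies*
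$$
\mathbb E\,\mu\{\hat Y\ne Y\}\le\frac{\alpha\,w(\partial Y)+\sum_jr_je_j+\Gamma(w,r)}{1-4\delta}+e^{-K\delta^2/2},
\qquad \alpha=C\delta^{-3}\log n .
$$
*The expectation is over the randomness of the index and the scores.*

Choose the kernel and radii that attain $\Phi(\alpha M,\varepsilon)$. Since $\Phi(\alpha M,\varepsilon)\le\alpha\Phi(M,\varepsilon)$, Proposition 1 gives the following.

**Corollary 1.** *For every embedding, all supports and all $M,\varepsilon$, there are a kernel and radii for which the worst-case risk of Algorithm 1 is at most*
$$
\frac{2}{1-4\delta}\,\min\big\{\mathcal R^*(\alpha M,\varepsilon),\ \alpha\,\mathcal R^*(M,\varepsilon)\big\}+e^{-K\delta^2/2}.
$$

Two features of this bound deserve comment.

- The first term in the minimum is a Cover–Hart bound for WS. Copying one vote has about twice the optimal risk, once the smoothness budget is enlarged by $O(\log n)$.
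- The best kernel depends on the sources, but a fixed menu suffices. Cap its values at $1$, set values below $n^{-3}$ to zero, and round the rest up to powers of two. This at most doubles $w$ and increases $\Gamma$ by at most $1/n$. Only $e^{O(\log^2n)}$ kernels remain, and only $O(\log n)$ if smoothness is assumed at a single distance.

**Comparison to other nearest-neighbor rules.** Consider a single source. A *ranking rule* gives each $x$ a random ordering of $V$, drawn without reference to the source, and copies the first vote in that ordering. Examples include 1-nearest neighbor under any fixed or random metric, and Algorithm 1 with a fixed kernel and radius. To allow for tuning, we consider whole families of rules.

**Theorem 2.** *For infinitely many $n$, there are $n$ points under cosine distance, with $\mu$ uniform, and a function $M$ with the following property. For every family of at most $e^{c_0\sqrt n}$ ranking rules, there are an $M$-Lipschitz labeling and an error-free source on which every rule in the family has risk at least $1/8$. For the support of this source,*
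$$
\mathcal R^*(\alpha M,0)\le C\alpha/\log n\qquad\text{for all }\alpha\ge1 .
$$

Both bounds in Corollary 1 therefore need $\alpha=\Omega(\log n)$. This remains true if an oracle that knows the labels picks the rule from a far larger menu than ours.

**Comparison under conditional independence.** With arbitrarily dependent errors, many agreeing votes can all be wrong. Suppose instead that all votes are independent given $Y$, and that each vote of $\lambda_j$ is wrong with probability $\varepsilon_j\in(0,1/2)$. Put
$$
I_j=-\ln\Big(2\sqrt{\varepsilon_j(1-\varepsilon_j)}\Big),\qquad \psi_j=\ln\frac{1-\varepsilon_j}{\varepsilon_j}.
$$
Thus $I_j$ is the Chernoff information of one vote. Let $\mathcal R^*_{\rm ind}(M,I)$ be the minimax risk over $M$-Lipschitz tasks of this kind.

The *averaged rule* uses the same index with $\delta=1/8$ and $K=\infty$. In cell $Q$ it sets $r_j=\rho_QI_j$, choosing $\rho_Q$ so that a round has a vote in range with probability $1/24$. It then predicts the sign of the expected value of the copied vote, where votes of $\lambda_j$ are scaled by $\psi_j/I_j$. If no such $\rho_Q$ exists, it guesses.

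**Theorem 3.** *For every embedding, all supports and all $M,I$, there is a kernel for which the averaged rule has worst-case risk at most $C\log n\cdot\mathcal R^*_{\rm ind}(M,I/18)$.*

The benchmark's votes carry a constant factor less information than ours. The averaged rule is a thresholded weighted vote, as in [1], and its weights do not depend on the values of the votes.

**Pre-processing time.** The index in Theorem 1 is defined by finite optimization problems that we do not know how to solve efficiently. One more logarithm removes this obstacle.

**Proposition 2.** *For fixed $\delta$, an index satisfying Theorem 1 with $\alpha=O(\log^2n)$ can be sampled using an expected polynomial number of real-arithmetic operations.*

## 5 Related Work

**Weak supervision with embeddings** is analyzed by Chen et al. [1, 3], who bound the gain from extension under a graphical model for the sources. Pukdee et al. [4] bound the error of label propagation with weak labels. Wei et al. [5] and Lang et al. [6] analyze trained students under expansion assumptions. These works give upper bounds for particular methods, whereas we compare with the optimal learner on each geometry. Minimax aggregation from accuracy constraints alone was studied by Balsubramani and Freund [7].

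**Prediction on graphs** provides the closest earlier guarantees. Guillory and Bilmes [8] bound prediction error by the label cut size divided by the expansion of the unlabeled sets, and this expansion has a flow formulation [9]. Proposition 1 is a noisy, multi-source version of that duality. Cesa-Bianchi et al. [10] apply a nearest-neighbor rule to a linearized random spanning tree and obtain nearly optimal online mistake bounds. Their benchmark is the worst presentation order, while ours is the optimal risk for the given supports. Random extension maps that preserve cuts are known when the map may depend on the labeled set [12].

**Tree approximations of cuts** lose a factor of $\Theta(\log n)$ [11, 13]. Turning flows on a tree into a random hitting set, as in group Steiner rounding [14], loses another logarithm. Our main technical contribution, Lemma 2, pays only one logarithm for both steps. It can be read as an analogue for arbitrary graphs of Gustin's boxing inequality [15].

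**Tools** from several other works enter the proofs. Lemma 1 is a form of expander decomposition [16]. Lemma 2 uses the correlated sampling of Kleinberg and Tardos [17] and telescoping in the spirit of [18]. Lemma 3 and Theorem 2 use the relation between branching processes and conductance developed by Lyons [19]. Random subtrees were used as hard instances by Halperin et al. [20].

## 6 Conclusion

When probabilistic Lipschitzness and source accuracies are all that is known about a task, the best learner improves on suitably indexed vote copying by at most a factor of $O(\log n)$, and sometimes by that much. The comparison is transductive and minimax. It does not limit models that exploit further structure, such as linear separability. We have not evaluated the index empirically, and attaining the optimal ratio with polynomial pre-processing remains open.

# Appendix

Section A collects notation, Section B constructs the index, and Section C proves the results of Section 4.

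## A Glossary

| Symbol | Meaning |
|---|---|
| $\ell$ | $\log_2n$ |
| $g(x)$ | Random representative of $x$; it lies in the cell $Q(x)$ |
| $\tilde\mu$ | Law of $g(x)$ when $x\sim\mu$ |
| $\beta(v)$ | Total radius $\sum_{j:v\in S_j}r_j$ of the votes at $v$; $\beta(U)=\sum_{v\in U}\beta(v)$ |
| $f_Q(\beta)$ | $\min_{U\subseteq Q}\,[\,w(U,Q\setminus U)+\mu(Q\setminus U)+\beta(U)\,]$, which is at most $\mu(Q)$ |

## B Construction of the Index

### B.1 Cells

**Lemma 1.** *There are disjoint cells and a random map $g$ from $V$ to their union such that:*

*(a) every cell has $w(\partial Q)\le\delta\mu(Q)$ and $\tilde\mu(Q)\le\mu(Q)/(1-\delta)$;*

*(b) if $T\subseteq Q$ and $|T|\le|Q|/2$, then $\mu(T)\le\tilde\mu(T)\le7\ell\delta^{-2}\,w(T,Q\setminus T)$;*

*(c) for every labeling $Y$ and $x\sim\mu$, we have $\Pr[Y(g(x))\ne Y(x)]\le2w(\partial Y)/\delta$.*

*Proof.* Let $\varphi(k)=\delta-\delta^2\log_2(k)/\ell$, which lies in $[\delta-\delta^2,\delta]$ for $1\le k\le n$. Choose the cells to be a family of disjoint nonempty sets maximizing
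$$
\sum_Q\big[\varphi(|Q|)\mu(Q)-w(\partial Q)\big].\tag{1}
$$
No change to the family increases (1). Deleting a cell shows that $w(\partial Q)\le\delta\mu(Q)$.

Let $T$ be a nonempty set as in (b), so that $\varphi(|T|)\ge\varphi(|Q|)+\delta^2/\ell$. Splitting $Q$ into $T$ and $Q\setminus T$, and replacing $Q$ by $Q\setminus T$, give respectively
$$
\mu(T)\le2\ell\delta^{-2}w(T,Q\setminus T),\qquad w(T,V\setminus Q)\le w(T,Q\setminus T)+\delta\mu(T).\tag{2}
$$

Let $Z$ be the set of points in no cell. Take $A\subseteq Z$ and a possibly empty union $B$ of cells. Replacing these cells by the single set $A\cup B$ shows that
$$
(\delta-\delta^2)\mu(A)\le w\big(A,V\setminus(A\cup B)\big)+\delta^2\mu(B).\tag{3}
$$
Consider the network in which each $x\in Z$ supplies $\mu(x)$ and each pair has capacity $w/(\delta-\delta^2)\le2w/\delta$. Flow stops on entering a cell, and cell $Q$ absorbs at most $\delta\mu(Q)/(1-\delta)$. The inequalities (3) are the cut conditions of this network, so the whole supply can be routed.

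Decompose the flow into paths. For $x\in Z$, choose a path from $x$ in proportion to its flow and let $g(x)$ be its endpoint. For other points let $g(x)=x$. The absorption limits give the rest of (a). A path joining different labels crosses a pair with different labels, which gives (c). Finally, $\tilde\mu(T)\le\mu(T)+2w(T,V\setminus Q)/\delta$, and (2) gives (b). ∎

### B.2 Hierarchies

Fix a nonempty $Q\subseteq V$ and put $c(B)=w(B,Q\setminus B)+\mu(B)$. A *hierarchy* is a finite rooted tree whose nodes are nonempty subsets of $Q$. Its root is $Q$, and the children of each internal node partition that node. A node may have a single child.

Each non-root node has a *length* $L(B)\ge0$, and the lengths along every root-to-leaf path sum to at most $1$. Let $\operatorname{cost}(T)$ be the minimum of $\sum c(B)/L(B)$ over families of positive-length nodes that cover $T$. It is infinite if there is no such family.

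**Lemma 2.** *There is a random hierarchy such that every nonempty $T\subseteq Q$ satisfies*
$$
\mathbb E\operatorname{cost}(T)\le C\,b(T),\qquad\text{where } b(T)=\ell\,w(T,Q\setminus T)+\mu(T).
$$

*Proof.* We show that for every family $\mathcal T$ of nonempty subsets of $Q$ with weights $\nu(T)>0$, some hierarchy satisfies
$$
\sum_T\nu(T)\operatorname{cost}(T)\le C_1\sum_T\nu(T)b(T),\tag{4}
$$
where $C_1$ is an absolute constant.

To see that this suffices, consider the convex hull of the finite vectors $(\operatorname{cost}(T)/b(T))_T$. If it had no point with all coordinates below $2C_1$, a separating hyperplane would give a probability vector $q$ whose inner product with each of these vectors is at least $2C_1$. This contradicts (4) for $\nu(T)=(q(T)+\eta)/b(T)$ with small $\eta>0$.

Say that $T$ *separates* two points if it contains exactly one of them. Put
$$
p(v)=\nu\{T:v\in T\},\qquad d_\nu(u,v)=\nu\{T:T\text{ separates }u,v\},\qquad\Lambda=\ln(2n^2).
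$$

**Step 1: construction.** The points with $p(v)=0$, if any, form a leaf below the root. Draw $\zeta$ uniformly from $[0,1)$. For the other points, let $\Delta(v)$ be the smallest number $2^{i+\zeta}$, $i\in\mathbb Z$, that is at least $p(v)$. Points with equal $\Delta$ form the remaining children of the root. All children of the root have level $0$ and length $0$.

In the group with value $\Delta$, use the rates $\tau_k=2^{k-1}\Lambda/\Delta$ for $k\ge0$. Each point $v$ of the group has
$$
\tau_1p(v)\le\Lambda,\qquad\sum_{k\ge1}1/\tau_k\le4p(v)/\Lambda.\tag{5}
$$
Choose $k_*\ge1$ so large that $\tau_{k_*}\nu(T)>2\Lambda$ for all groups and all $T$.

Each $v$ now draws centers $z_1,\dots,z_{k_*}\in Q$. We say that $T$ is *captured* at the first level $k$ with $z_k\in T$. A set's rate doubles at each level until it is captured, and is then frozen:
$$
\omega_k(T)=\begin{cases}\tau_i&\text{if $T$ was captured at a level }i<k,\\ \tau_k&\text{otherwise.}\end{cases}
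$$
Given the past, $z_k=z$ with probability proportional to $e^{-J_k(z,v)}$, where
$$
J_k(z,v)=\sum_{T\text{ separating }z,v}\nu(T)\,\omega_k(T).
$$
The nodes of level $k$ are the classes of points with the same $\Delta,z_1,\dots,z_k$. If $B$ is such a node, let $N(B)$ be the family its points capture at level $k$, and set
$$
\tau(B)=\tau_k,\qquad L(B)=\frac{\tau_k\,\nu(N(B))}{5\Lambda}.
$$

It remains to couple the draws. Points in one node of level $k-1$ share $\omega_k$. As a function of $z$, the quantity $e^{-J_k(z,v)}$ is proportional to
$$
F_v(z)=\exp\Big(\sum_{T\ni z}\nu(T)\omega_k(T)\big(2\cdot\mathbf 1[v\in T]-1\big)\Big).
$$
The node draws a fresh sequence of independent uniform pairs $(z,y)\in Q\times[0,\max_{v,z}F_v(z)]$. Each of its points $v$ takes the first $z$ with $y\le F_v(z)$. This gives the required law.

**Step 2: lengths.** Fix $v$, and let
$$
A_k=\tau_k\,\nu\{T:T\text{ is not captured before level }k\text{ and separates }z_k,v\}.
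$$
Let $Z_k=\sum_ze^{-J_k(z,v)}$ for $k\ge0$. Then $1\le Z_k\le n$, because $J_k(v,v)=0$. Also, $Z_k$ is determined before $z_k$ is drawn.

Only uncaptured sets change their rates, so $J_k(z_k,v)-J_{k-1}(z_k,v)=A_k/2$. Hence
$$
\mathbb E\big[e^{A_k/2}\mid\text{past}\big]=Z_{k-1}/Z_k,
$$
and $Z_k\exp(\frac12\sum_{i\le k}A_i)$ is a martingale. It follows that $\mathbb E\exp(\frac12\sum_kA_k)\le n$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$
\sum_kA_k\le2\Lambda\quad\text{for every }v.\tag{6}
$$

Assume (6), and consider a set $T$ captured by $v$ at level $k$.

- If $v\notin T$, then $T$ contributes $\tau_k\nu(T)$ to $A_k$.
- If $v\in T$ and $k\ge2$, then $T$ contributes $\tau_k\nu(T)/2$ to $A_{k-1}$.
- Over the sets with $v\in T$ and $k=1$, the values $\tau_1\nu(T)$ sum to at most $\Lambda$, by (5).

The path of $v$ therefore has length at most $(\Lambda+2\sum_kA_k)/(5\Lambda)\le1$, so the tree is a hierarchy.

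Moreover, $v$ captures every $T$ containing it, since otherwise $A_{k_*}>2\Lambda$. The nodes $B$ with $T\in N(B)$ thus cover $T$, and
$$
\sum_T\nu(T)\operatorname{cost}(T)\le5\Lambda X,\qquad X=\sum_{B\text{ of level}\,\ge1}\frac{c(B)}{\tau(B)}.\tag{7}
$$

**Step 3: boundaries.** We bound $\mathbb EX$ without conditioning on (6). By (5), the terms $\mu(B)$ contribute at most
$$
\frac4\Lambda\sum_v\mu(v)p(v)=\frac4\Lambda\sum_T\nu(T)\mu(T).
$$

Now fix a pair $u,v$ with $p(u)\ge p(v)$ and $p(u)>0$. If it is split at level $0$, it contributes at most $4w_{uv}(p(u)+p(v))/\Lambda$. This happens with probability at most $\min\{1,\log_2(p(u)/p(v))\}$. Treating the cases $p(u)\ge2p(v)$ and $p(u)<2p(v)$ separately gives
$$
(p(u)+p(v))\min\Big\{1,\log_2\frac{p(u)}{p(v)}\Big\}\le5\,(p(u)-p(v))\le5\,d_\nu(u,v).
$$
Since $\Lambda>2$, the expected contribution from this event is at most $10w_{uv}d_\nu(u,v)$.

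If the pair is first split at level $k\ge1$, it contributes at most $2w_{uv}\sum_{i\ge k}1/\tau_i=4w_{uv}/\tau_k$. Suppose it is together at level $k-1$. It is split only if the first proposal accepted by either point is rejected by the other. This has probability
$$
\frac{\sum_z|F_u(z)-F_v(z)|}{\sum_z\max\{F_u(z),F_v(z)\}}
\le\frac{\sum_z(F_u(z)-F_v(z))_+}{\sum_zF_u(z)}+\frac{\sum_z(F_v(z)-F_u(z))_+}{\sum_zF_v(z)}.
$$
By $1-e^{-x}\le x$,
$$
(F_u(z)-F_v(z))_+\le2F_u(z)\sum_{T\ni z,\ T\text{ separates }u,v}\nu(T)\omega_k(T),
$$
and the same holds with $u$ and $v$ exchanged. Write $z_k^x$ and $\omega_k^x$ for the centers and rates of a point $x$. Given $\zeta$, the expected contribution from splits at levels $k\ge1$ is at most
$$
8w_{uv}\sum_{T\text{ separating }u,v}\nu(T)\sum_{x\in\{u,v\}}\mathbb E\sum_k\frac{\omega^x_k(T)}{\tau_k}\,\mathbf 1[z^x_k\in T].
$$
The innermost summand is zero before $T$ is captured. From the capture level on, freezing makes it at most $1,\frac12,\frac14,\dots$. The innermost sum is therefore at most $2$, however many levels there are, and the display is at most $32w_{uv}d_\nu(u,v)$.

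Summing over pairs,
$$
\mathbb EX\le42\sum_T\nu(T)\,w(T,Q\setminus T)+\frac4\Lambda\sum_T\nu(T)\mu(T).
$$
With probability at least $1/4$, both (6) holds and $X$ is at most four times this bound. Since $\Lambda\le3\ell$, (7) then gives (4). ∎

### B.3 Weights

**Lemma 3.** *Let $t=\delta/\mu(Q)$. There is a random function $\xi:Q\to[0,\infty)$ such that:*

*(a) $\mathbb E\,\xi(v)=t$ for every $v$;*

*(b) $\Pr[\xi\not\equiv0\text{ on }T]\le C\,b(T)/\mu(Q)$ for every $T\subseteq Q$;*

*(c) $1-\mathbb E\exp\big(-\sum_v\beta(v)\xi(v)\big)\ge t f_Q(\beta)/(1+2\delta)$ for every $\beta\ge0$.*

*Proof.* Draw the hierarchy of Lemma 2 and condition on it. Give the root the value $t$ and proceed downward, treating children independently. Let $B$ be a child of $A$. If $L(B)=0$, set $\xi(B)=\xi(A)$. Otherwise put $\kappa=c(B)/(\delta L(B))$, and let $\xi(B)$ be the sum of a $\operatorname{Poisson}(\kappa\xi(A))$ number of independent exponentials of mean $1/\kappa$. Each point takes the value of its leaf.

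Every step preserves the mean, which gives (a). A node of positive length is nonzero with probability at most $\kappa t$, and zero values are inherited. A union bound over the best cover of $T$ bounds the probability in (b) by $t\operatorname{cost}(T)/\delta$. Averaging over the hierarchy gives (b).

For (c), the compound Poisson formula gives, for $y\ge0$,
$$
\mathbb E\big[e^{-y\xi(B)}\mid\xi(A)\big]=\exp\Big(-\frac{\xi(A)}{1/y+\delta L(B)/c(B)}\Big).
$$
Set $G(B)=P(B)=\beta(B)$ at leaves. At internal nodes, summing over children $B$, set
$$
G(A)=\sum_B\frac1{1/G(B)+\delta L(B)/c(B)},\qquad P(A)=\sum_B\min\{P(B),c(B)\}.
$$
Here $1/0=\infty$. Then $\mathbb E\exp(-\sum_v\beta(v)\xi(v))=e^{-tG(\text{root})}$.

Let $H(A)$ be the largest length of a descending path from $A$, excluding $A$ itself. We claim that $G(A)\ge P(A)/(1+\delta H(A))$. This holds at leaves. If it holds at a child $B$ with $P(B)>0$, then
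$$
\frac1{G(B)}+\frac{\delta L(B)}{c(B)}\le\frac{1+\delta H(B)+\delta L(B)}{\min\{P(B),c(B)\}},
$$
and the claim follows at $A$ by summing reciprocals.

Unfolding the recursion, $P(\text{root})=\sum_{B\in\mathcal B}c(B)+\beta(U)$ for some family $\mathcal B$ of disjoint nodes, where $U$ is the rest of $Q$. This is at least $f_Q(\beta)$. Hence $tG(\text{root})\ge tf_Q(\beta)/(1+\delta)$. Now (c) follows from $1-e^{-x}\ge x/(1+x)$ and $tf_Q(\beta)\le\delta$. ∎

The index consists of the cells and the map of Lemma 1, together with independent weights from Lemma 3 in each cell.

## C Proofs

### C.1 Proposition 1

**Upper bound.** Take the minimizing $w$ and $r$. Let each $x$ supply up to $\mu(x)$, give pairs the capacities $w$, and let each vote of $\lambda_j$ absorb up to $r_j$. By max-flow min-cut, the maximum flow is $1-\Gamma(w,r)$.

Decompose it into paths. Each $x$ follows a path starting at $x$ with probability equal to the path's flow divided by $\mu(x)$, and copies the vote at its end. With the remaining probability it guesses. An error requires a guess, a path that crosses between labels, or a wrong vote. These have total probability at most $\Gamma(w,r)+w(\partial Y)+\sum_jr_je_j$. Taking expectations gives $\mathcal R^*\le\Phi$.

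**Lower bound.** By linear programming duality, $\Phi$ is the maximum of $\mathbb E\mu(U)$ over random sets $U$ satisfying $\mathbb Ew_s(\partial U)\le M(s)$ and $\mathbb E|U\cap S_j|\le\varepsilon_j|S_j|$ for all $s,j$. Take an optimal $U$ and an independent uniform sign $\sigma$, and let every vote equal $\sigma$. With probability $1/2$ let $Y\equiv\sigma$. Otherwise let $Y=-\sigma$ on $U$ and $Y=\sigma$ elsewhere.

This task satisfies Definition 1. Given the votes, $Y(x)=-\sigma$ with probability $\Pr[x\in U]/2\le1/2$. Every learner therefore has risk at least $\Phi/2$. ∎

### C.2 Theorem 1

Fix $Y$ and the sources. In each cell $Q$, let $\sigma_Q$ be a label held by at least half of its points, and let $T_Q$ be the set of its other points. Let $\eta_Q$ be the probability that the cell's output differs from $\sigma_Q$.

An error at $x$ requires that $Y(g(x))\ne Y(x)$, that $g(x)\in T_{Q(x)}$, or that the output differs from $\sigma_{Q(x)}$. Since $\sum_Qw(T_Q,Q\setminus T_Q)\le w(\partial Y)$, Lemma 1 gives
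$$
\mathbb E\,\mu\{\hat Y\ne Y\}\le C\ell\delta^{-2}w(\partial Y)+\sum_Q\tilde\mu(Q)\,\eta_Q.\tag{8}
$$

**Accuracy of one round.** By Lemmas 3(b) and 1(b),
$$
\Pr[\xi\not\equiv0\text{ on }T_Q]\le C\ell\delta^{-2}\,w(T_Q,Q\setminus T_Q)/\mu(Q).\tag{9}
$$
By Lemma 3(a), a given vote of $\lambda_j$ in $Q$ is in range with probability at most $tr_j$. A vote that differs from $\sigma_Q$ either lies in $T_Q$ or is wrong. So some such vote is in range with probability at most $tW_Q$, where
$$
W_Q=C\ell\delta^{-3}\,w(T_Q,Q\setminus T_Q)+\sum_jr_je_j(Q)
$$
and $e_j(Q)$ counts the errors of $\lambda_j$ in $Q$.

**Coverage of one round.** Define
$$
\gamma_Q=\max_{U\subseteq Q}\big[\mu(U)-w(\partial U)-\beta(U)\big],\qquad\theta=\Big(1-\frac{\gamma_Q}{(1-\delta)\mu(Q)}\Big)_+ .
$$
The union of the maximizing sets shows that $\sum_Q\gamma_Q\le\Gamma(w,r)$.

For $U\subseteq Q$, Lemma 1(a) gives $w(U,Q\setminus U)\ge w(\partial U)-\delta\mu(Q)$. Hence $f_Q(\beta)\ge(1-\delta)\theta\mu(Q)$. The probability $p_Q$ that a round has some vote in range is the left side of Lemma 3(c). Therefore
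$$
p_Q\ge\frac{\delta(1-\delta)\theta}{1+2\delta}\ge(1-3\delta)\,\delta\theta.
$$

**Combining rounds.** If $\theta>0$, independence of the rounds gives $\eta_Q\le tW_Q/p_Q+(1-p_Q)^K$. Since $\eta_Q\le(1-\theta)+\theta\eta_Q$, in all cases
$$
\eta_Q\le(1-\theta)+\frac{W_Q}{(1-3\delta)\mu(Q)}+\theta(1-p_Q)^K.
$$
If $\theta\le\delta$, the last term is at most $\delta(1-\theta)/(1-\delta)$. Otherwise $p_Q\ge\delta^2/2$, and it is at most $e^{-K\delta^2/2}$. Using the definition of $\theta$ and $(1-\delta)^2\ge1-3\delta$, we obtain
$$
\eta_Q\le\frac{\gamma_Q+W_Q}{(1-3\delta)\mu(Q)}+e^{-K\delta^2/2}.
$$
Substitute this into (8), and use $\tilde\mu(Q)\le\mu(Q)/(1-\delta)$ and $\sum_Q\tilde\mu(Q)=1$. ∎

### C.3 Theorem 2

**The embedding.** Let $h$ be large. A *gadget* starts as a complete 4-ary tree of depth $h$. Replace the edge above each depth-$k$ node by $2^{h-k}$ disjoint paths of length two. Then attach $8^h$ pendant vertices, called *queries*, to the root. Below, "node" and "leaf" refer to the original tree.

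Each gadget has at most $4\cdot4^h$ vertices that are not queries. Take $N=8^h$ disjoint gadgets, so that $64^h\le n\le2\cdot64^h$ and at least half of the points are queries. Embed them as unit vectors whose Gram matrix is the identity plus $1/n$ times the adjacency matrix. This matrix is positive definite. Adjacent points have cosine distance $s_0=1-1/n$, and all other pairs have distance $1$.

**A random instance.** Put $b=3520$. Make the following choices independently in each gadget.

- Starting at the root, recursively keep two uniformly chosen children of each kept node. Let $F$ be the $2^h$ kept leaves.
- For $1\le k\le h$, mark each depth-$k$ node independently with probability $b\,2^{-k}/h^2$. Let $T$ consist of the marked nodes and all vertices below them.
- Draw a uniform sign $\sigma$. Set $Y=-\sigma$ on $T$ and $Y=\sigma$ elsewhere.

The source votes correctly on $F$ and on the leaves in $T$, and abstains elsewhere.

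In expectation, at most $b2^h/h$ edges per gadget join different labels. Choose $M(s_0)$ to allow $2bN2^h/h$ such edges in total, and set $M(1)=1$. With probability at least $1/2$, the sampled labeling is $M$-Lipschitz.

**A good learner.** Fix a support of this form, together with its sets $F$. In each gadget, the root is joined to the leaves of $F$ by $2^h$ edge-disjoint paths. Let each query copy a uniform leaf of $F$. For any labeling, each edge joining different labels accounts for at most $8^h/2^h$ query errors in expectation. Hence
$$
\mathcal R^*(\alpha M,0)\le4\cdot2^{-h}+2b\alpha/h\le C\alpha/\log n.
$$

**One ordering in one gadget.** We claim that, in any fixed ordering of the leaves, the first leaf with a vote lies outside $T$ with probability at most $1/20$.

For a nonempty prefix $R$ of the ordering, let $n_k$ be the number of depth-$k$ nodes whose subtrees meet $R$. Put $\Sigma=\sum_{k=1}^h2^k/n_k$. For a single leaf $\Sigma\ge2^h$, and for all leaves $\Sigma<1$. Adding a leaf reduces $\Sigma$ by at most a factor of two. We may therefore fix a prefix with $440\le\Sigma\le880$.

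By Cauchy–Schwarz, $\sum_kn_k2^{-k}\ge h^2/\Sigma$. Thus
$$
\Pr[T\cap R=\emptyset]\le e^{-b/\Sigma}\le e^{-4}<1/40.
$$

Next, for each node let $q$ be the probability that $F$ meets $R$ in its subtree, given that the node is kept. If its children have values $q_1,\dots,q_4$ and $\bar q=\frac12\sum_iq_i$, then
$$
q=\bar q-\frac16\sum_{i<j}q_iq_j=\bar q-\frac{\bar q^2}3+\frac1{12}\sum_iq_i^2.
$$
Put $u=q+q^2/3$ at every node. Since $q\le\bar q$ and $q_i\ge3u_i/4$,
$$
u\le\frac12\sum_i\Big(u_i-\frac{q_i^2}6\Big)\le\frac12\sum_i\Big(u_i-\frac3{32}u_i^2\Big).
$$
Let $U_k$ be $2^{-k}$ times the sum of $u$ over depth $k$. Exactly $n_k$ of its terms are positive, so Cauchy–Schwarz gives
$$
U_{k-1}\le U_k-\frac3{32}\frac{2^k}{n_k}U_k^2,\qquad\text{hence}\qquad\frac1{U_{k-1}}\ge\frac1{U_k}+\frac3{32}\frac{2^k}{n_k}.
$$
Summing over $k$, we get $\Pr[F\cap R\ne\emptyset]\le U_0\le32/(3\Sigma)<1/40$. If $R$ meets $T$ and misses $F$, the first vote lies in $T$. This proves the claim.

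**All rules at once.** Fix a ranking rule. For a uniform query in gadget $i$, let $A_i$ be the probability that the first vote *from gadget $i$* in its ordering lies outside $T$. As functions of the instance, the $A_i$ are independent, lie in $[0,1]$, and have mean at most $1/20$. By Hoeffding's inequality, $\sum_iA_i\le N/8$ except with probability $e^{-c_0N}$.

Condition on all the sets $F$ and $T$. For $i'\ne i$, let $B_{ii'}$ be the probability that the query copies a vote from gadget $i'$ outside $T$, minus the probability that it copies one from gadget $i'$ inside $T$. These numbers do not depend on the signs, and $\sum_{i'}|B_{ii'}|\le1$. The accuracy on the queries of gadget $i$ is at most
$$
A_i+\frac12+\frac12\sum_{i'\ne i}B_{ii'}\sigma_i\sigma_{i'}.
$$
Split the double sum $\sum_{i\ne i'}B_{ii'}\sigma_i\sigma_{i'}$ into the parts $i'<i$ and $i'>i$. Revealing the signs in increasing or decreasing order makes each part a martingale with increments bounded by $1$. By Azuma's inequality, each part is at most $N/8$ except with probability $e^{-N/128}$.

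Outside these exceptional events, the average accuracy on queries is at most $3/4$, so the risk is at least $1/8$. Since $N\ge\sqrt{n/2}$, a union bound covers $e^{c_0\sqrt n}$ rules, for small enough $c_0$, with total failure probability below $1/2$. Some $M$-Lipschitz instance therefore defeats all of them. ∎

### C.4 Theorem 3

Write $I(U)=\sum_jI_j|U\cap S_j|$. For a vote $\lambda$ of source $j$ at a point with label $y$, direct calculation gives
$$
\mathbb E\,e^{-\psi_j\lambda y/2}=e^{-I_j},\qquad\mathbb E\,e^{\psi_j\lambda y/2}=e^{I_j}\big(2-e^{-2I_j}\big)\le e^{3I_j}.\tag{10}
$$

**A witness in each cell.** Fix any kernel $w$. With $\delta=1/8$, Lemma 3(c) shows that $p_Q\le1/24$ implies $f_Q(\beta)\le\mu(Q)/2$. So there is $U_Q\subseteq Q$ with
$$
w(U_Q,Q\setminus U_Q)+\mu(Q\setminus U_Q)+\rho_QI(U_Q)\le\mu(Q)/2.\tag{11}
$$
If $\rho_Q$ does not exist, continuity gives $p_Q<1/24$ for every $\rho$. Letting $\rho\to\infty$ then yields a set satisfying (11) with $I(U_Q)=0$. In both cases, Lemma 1(a) gives
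$$
\mu(U_Q)-w(\partial U_Q)\ge3\mu(Q)/8.\tag{12}
$$

**The averaged rule.** Condition on $Y$, and consider a cell where $\rho_Q$ exists. Index its votes by $i$, writing $\lambda_i$ for the value of vote $i$ and $I_i,\psi_i$ for the parameters of its source. Let $\pi_i$ be the probability that vote $i$ is copied. Then
$$
\pi_i\le t\rho_QI_i/p_Q=3\rho_QI_i/\mu(Q).
$$
The numbers $z_i=\pi_i\mu(Q)/(3\rho_QI_i)$ thus lie in $[0,1]$. By (11), $\sum_iz_iI_i=\mu(Q)/(3\rho_Q)\ge\frac23I(U_Q)$.

The rule outputs the sign of $\sum_iz_i\psi_i\lambda_i$. Let $\pi(T_Q)$ be the probability of copying a vote in $T_Q$. By Markov's inequality, independence, Jensen's inequality for the powers $z_i\le1$, and (10),
$$
\eta_Q\le\prod_i\big(\mathbb E\,e^{-\psi_i\lambda_i\sigma_Q/2}\big)^{z_i}\le\exp\Big(-\big(1-4\pi(T_Q)\big)\sum_iz_iI_i\Big).
$$
Considering whether $\pi(T_Q)\le1/8$, we get $\eta_Q\le8\pi(T_Q)+e^{-I(U_Q)/3}$. Here $\pi(T_Q)$ is at most $24$ times the probability in (9). In cells where the rule guesses, $\eta_Q\le1=e^{-I(U_Q)/3}$. By (8), the risk is at most
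$$
C\ell\,\mathbb E\,w(\partial Y)+2\sum_Q\mu(Q)\,e^{-I(U_Q)/3}.\tag{13}
$$

**The benchmark.** Now give the sources information $I/18$. Consider the prior that sets $Y=-1$ on each $U_Q$ independently with probability $q_Q$, and $Y=1$ everywhere else, where
$$
(1-q_Q)/q_Q=16\,e^{I(U_Q)/3}.
$$
The Bayes rule predicts $-1$ on $U_Q$ only if the likelihood ratio of its votes in favor of $-1$ is at least $(1-q_Q)/q_Q$. When the label is $-1$, (10) bounds the expected square root of this ratio by $e^{I(U_Q)/6}$. By Markov's inequality, the Bayes rule then errs with probability at least $3/4$.

Let $\Gamma'(w)$ be the maximum, over all priors, of the Bayes risk minus $\mathbb Ew(\partial Y)$. By (12),
$$
\Gamma'(w)\ge\sum_Qq_Q\Big[\tfrac34\mu(U_Q)-w(\partial U_Q)\Big]\ge\frac18\sum_Qq_Q\mu(Q)\ge\frac1{136}\sum_Q\mu(Q)e^{-I(U_Q)/3}.
$$
Thus, for $w=\sum_sa_sw_s$, the bound (13) is at most $C\ell\,[\sum_sa_sM(s)+\Gamma'(w)]$.

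The Bayes risk is a concave, piecewise linear function of the prior. By linear programming duality, the minimum of the bracket over $a\ge0$ equals the largest Bayes risk of an $M$-Lipschitz prior. This is at most $\mathcal R^*_{\rm ind}(M,I/18)$. ∎

### C.5 Proposition 2

We use Räcke's theorem [11], in the form without auxiliary vertices given in [12]. In polynomial time one can compute a distribution over weighted trees $w'$ on $V$ such that, for every $U\subseteq V$,
$$
w(\partial U)\le w'(\partial U)\ \text{ for every tree},\qquad\mathbb E\,w'(\partial U)\le C\ell\,w(\partial U).
$$
The first inequality implies $\Gamma(w',r)\le\Gamma(w,r)$. It therefore suffices to sample $w'$ and to implement Theorem 1 efficiently on a tree.

**Cells.** Splitting a set into its connected components does not decrease (1), so we may maximize over families of connected sets. Dynamic programming on the tree does this in polynomial time. The state records whether the current vertex belongs to a cell and, if so, that cell's size so far and its final size. The map $g$ comes from one maximum flow.

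**Few sets matter.** In each cell choose a centroid $z$. For each edge $e$ of the cell, let $T_e$ be the side not containing $z$. Then $|T_e|\le|Q|/2$ and $w'(T_e,Q\setminus T_e)=w'_e$.

In Section C.2, take $\sigma_Q=Y(z)$, and let $T_Q$ be the union of the $T_e$ over the edges of the cell that join different labels. Then $Y=\sigma_Q$ on $Q\setminus T_Q$. Union bounds give (8) and (9), with the total weight of those edges in place of $w(T_Q,Q\setminus T_Q)$. So Lemma 2 is needed only for the family $\mathcal T=\{T_e\}$, which has fewer than $n$ members. A singleton cell needs only the trivial hierarchy.

**Hierarchies.** Given a probability vector $q$ on $\mathcal T$, run the construction of Lemma 2 with $\nu(T)=(q(T)+1/|\mathcal T|)/b(T)$. The number of levels is polynomial in the input length. The success conditions are checkable and hold with probability at least $1/4$.

By (4), a successful run gives ratios $\operatorname{cost}(T)/b(T)$ whose $q$-average is at most $2C_1$ and whose maximum is at most $2C_1n$. These costs are computed by a recursion on the hierarchy. Given such an oracle, the multiplicative weights method [21] uses $O(n\log n)$ calls to produce a uniform mixture in which every ratio has mean $O(1)$. This is the conclusion of Lemma 2 for $\mathcal T$, and the weights of Lemma 3 are then sampled directly. ∎
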